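# Accelerating Non-Euclidean Proximal Methods: A Case for Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated general proximal gradient method of El Halabi, Hsieh, Vu, Nguyen and Cevher uses the output of a non-Euclidean proximity operator together with a dual vector that certifies this output. We quantify what is lost without the certificate.

For every atomic norm with $N$ atoms, certificates give the rate $O(\log N/k^2)$. We show that any randomized method that sees only $k$ proximal points or values of the regularizer has worst-case error $\Omega(1/(k\log N))$, once the dimension is at least a constant times $k\log N$. For the $\ell_1$-norm in dimension at least a constant times $k$, the optimal rate is $\Theta(1/k)$. The same rate is optimal for the nuclear norm on square matrices of order at least $2k$, among deterministic methods that see only proximal points. The $\ell_1$ bound survives an exact subgradient oracle for the regularizer, provided the proximity operator may make an arbitrarily small relative error.

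Conversely, in every norm, an approximate certificate can be rebuilt from further exact proximal calls. In the worst case over norms, and up to a factor $\log^2k$, dropping the certificate turns the prox-function constant $D$ of the accelerated rate into $e^{\Theta(D)}$.

## 1 Introduction

Many estimation problems take the composite form

$$F^\star=\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1}$$

where $f$ and $g$ are convex and $\nabla f$ is $L$-Lipschitz in a norm $\|\cdot\|$. El Halabi et al. [3] propose to access $g$ through the operator

$$\operatorname{prox}_g(u,z,M)\in\arg\min_x\ \langle z,x\rangle+\frac M2\|x-u\|^2+g(x).\tag{2}$$

They show that (2) is tractable for polyhedral $g$ and atomic norms. Iterating it gives the general proximal gradient method (GPM), whose rate is $O(1/k)$.

Their accelerated method, accGPM, reaches $O(1/k^2)$ with a norm-dependent constant, but it asks for more than (2). If $x$ is the output of (2) and $t=\|x-u\|$, it also needs a vector $p$ with

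$$p\in z+\partial g(x),\qquad \|p\|_*=Mt,\qquad \langle p,u-x\rangle=Mt^2.\tag{3}$$

These are the optimality conditions of (2), so we call $p$ a *certificate*. For smooth norms, $x$ determines $p$. For the atomic norms in [3], $p$ comes from a separate formula or feasibility program that uses the description of $g$.

The authors note that $p$ is essential in their analysis. We ask whether another algorithm could accelerate with (2) alone. Our contributions are the following.

- For the $\ell_1$-norm and the nuclear norm, deterministic methods that access $g$ only through (2) cannot beat $1/k$ in high dimension (*cf.* Sect. 2).
- For *every* atomic norm with finitely many atoms, the lower bound holds in high dimension up to a logarithm of the number of atoms. It allows randomization and values of $g$, and it loses no logarithm for $\ell_1$ (*cf.* Sect. 3.1).
- Arbitrary subgradients do not replace the certificate. The $\ell_1$ bound persists with an exact first-order oracle for a finite polyhedral $g$, when (2) is solved to any prescribed positive relative accuracy (*cf.* Sect. 3.2).
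- In any norm, we rebuild approximate certificates from calls to (2). This shows that the worst-case price of omitting them is exponential in the prox-function constant, up to $\log^2k$, and no larger (*cf.* Sect. 4).

Known lower bounds concern other oracles. Guzmán and Nemirovski [5] count gradients of $f$ and obtain $1/k^2$, up to logarithms, for the $\ell_1$ and nuclear norms. In our examples $f$ is a known quadratic. The $1/k$ barrier for linear minimization oracles is classical [6, 8]; see [15] for arbitrary queries and randomized methods. Garber [4] proves lower bounds for weak proximal oracles, such as sparse projections. These results do not cover (2), which does accelerate in the Euclidean norm. On the algorithmic side, accelerated matching pursuit [11] uses additional random atoms and has dictionary-dependent constants.

### 1.1 Preliminaries and notation

We write $|\cdot|$ for the Euclidean (or Frobenius) norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. The unit balls of $\|\cdot\|$ and $\|\cdot\|_*$ are $B$ and $B_*$. The class $\mathcal P(L,R)$ consists of the problems (1) in which $g$ is proper, closed and convex, and some minimizer satisfies $\|x^\star\|\le R$. The *error* of a point $x$ is $F(x)-F^\star$.

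A *prox-function of range $D$* is a closed function $\psi:B\to[0,D]$ that is 1-strongly convex in $\|\cdot\|$. In particular,

$$\tfrac12\psi(x)+\tfrac12\psi(y)\ge\psi\big(\tfrac{x+y}2\big)+\tfrac18\|x-y\|^2,\tag{4}$$

so $D\ge1/2$. With certificates, accGPM has error $O(DLR^2/k^2)$ [3, Theorem 2]; see also Remark 1 below.

A finite, symmetric, spanning set $\mathcal A$ of $N$ atoms defines the atomic norm with $B=\operatorname{conv}(\mathcal A)$. By Pinsker's inequality,

$$\psi(x)=\min\Big\{\log N+\sum_{v\in\mathcal A}\pi_v\log\pi_v:\ \pi\ge0,\ \sum_v\pi_v=1,\ \sum_v\pi_vv=x\Big\}\tag{5}$$

is a prox-function of range $\log N$. For the nuclear norm on $\mathbb R^{n\times n}$ one can take $D=O(\log n)$ [2].

**Definition 1.** A *certificate-free method* knows the norm, $L$ and $R$, and may evaluate $f$ and $\nabla f$ freely. It learns about $g$ only through calls to (2), with arbitrary $u$, $z$ and $M>0$. Each call returns one minimizer, selected by the oracle. The method may output any point.

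Arithmetic is exact, and there is no span restriction. The rules of a method are measurable and defined for all sequences of answers.

## 2 Certificate-free methods: Warm-up

The GPM bound in [3] depends on the radius of the initial level set. A variant of the generalized conditional gradient method (*cf.* [16]) gives the same rate on all of $\mathcal P(L,R)$. We record it as a baseline.

**Proposition 1.** *In every norm, a deterministic certificate-free method has error at most $50LR^2/(k+1)$ on $\mathcal P(L,R)$ after $k$ calls.*

**Theorem 1.** *Consider the $\ell_1$-norm on $\mathbb R^n$ or the nuclear norm on $\mathbb R^{n\times n}$, and let $1\le k\le n/2$. For every deterministic certificate-free method with $k$ calls, some problem in $\mathcal P(L,R)$ with $f=\frac L2|\cdot|^2$ and $g$ linear forces error at least $LR^2/(8k)$.*

The adversary keeps a whole face of the dual ball consistent with its answers. Each call fixes at most one coordinate, or one singular pair.

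For $n=2k$, the initial level set of this instance lies within distance $R$ of $x^\star$. The $1/k$ bound of [3, Theorem 1] is then at most $2LR^2/k$. No deterministic certificate-free method can therefore improve it by a factor greater than $16$.

## 3 Necessity of the certificate

### 3.1 Atomic norms with finitely many atoms

We now allow randomization and values of $g$, and we cover every norm considered in [3, Sect. 3.1].

**Theorem 2.** *Consider an atomic norm on $\mathbb R^n$ with $N$ atoms. Let $1\le k\le n$, and assume that*

$$m:=\lceil100k\log(eN/k)\rceil\le n.$$

*For every randomized method that makes at most $k$ calls in total to (2) and to values of $g$, there is a problem in $\mathcal P(L,R)$, with $f$ quadratic and $g$ linear, on which its output $\hat x$ satisfies*

$$\mathbb P\Big(F(\hat x)-F^\star\ge\frac{LR^2}{32m}\Big)\ge\frac12.\tag{6}$$

*For the $\ell_1$-norm, the conclusion holds with $m=1000k$ whenever $n\ge1000k$.*

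For $\ell_1$, Proposition 1 matches this bound. For any atomic norm with polynomially many atoms, certificates improve the rate from $1/k$ to $1/k^2$ up to logarithms, until $k$ is of order $n/\log n$.

*Sketch of proof.* The coefficient of $g$ is Gaussian. The atom selected by a call depends on the whole coefficient, so we avoid conditioning on it. Instead, we guess the set of atoms that the entire run will use, as in sample compression [10]. For a fixed guess, the run reduces to $O(k)$ adaptive linear measurements. The following standard estimate then allows a union bound over guesses.

**Lemma 1.** *Let $a\sim\mathcal N(0,I_m)$. Choose $q_1,\dots,q_r$ successively, each as a measurable function of the preceding values $\langle a,q_i\rangle$. If $P$ is the orthogonal projection onto their span, then*

$$\mathbb P(|Pa|^2\ge s)\le2^{r/2}e^{-s/4}.$$

### 3.2 Regularizers with a subgradient oracle

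One gradient reveals a linear function, so one might hope that ordinary subgradients of $g$ can replace certificates. The next result rules this out for inexact proximal oracles, however accurate. The procedure for (2) in [3, Sect. 3.1] is itself inexact.

All minimizers of (2) lie at the same distance $t$ from $u$. We call a point *$\varepsilon$-accurate* if its objective in (2) exceeds the minimum by at most $\varepsilon Mt^2$.

**Theorem 3.** *Consider the $\ell_1$-norm on $\mathbb R^n$. Let $k\ge1$, $n\ge4000k$ and $0<\varepsilon\le1$. Suppose that a randomized method makes at most $k$ calls in total to the following oracles:*

- *an $\varepsilon$-accurate oracle for (2);*
- *an oracle returning the exact value and one exact subgradient of $g$ at any point.*

*Then there is a problem in $\mathcal P(L,R)$, with $f$ quadratic and $g$ a maximum of finitely many linear functions, and a valid pair of oracles, such that (6) holds with $m=2000k$.*

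*Sketch of proof.* The hidden coefficient is the average of $m$ random linear pieces. Auxiliary variables keep all pieces tied at negligible $\ell_1$ cost. A subgradient reveals only one piece, whereas a certificate combines them.

We do not know whether Theorem 3 holds for $\varepsilon=0$. The inexactness alone is no obstacle to acceleration, as Remark 1 shows.

## 4 Acceleration with rebuilt certificates

Further calls to (2) can test a candidate certificate $q$.

**Lemma 2.** *Let $x'=\operatorname{prox}_g(x,z-q,M)$ and $s=\|x'-x\|$. Then $z+\partial g(x')$ meets $q+MsB_*$. Moreover, every $p\in z+\partial g(x)$ satisfies $\langle q-p,x'-x\rangle\ge Ms^2$.*

A short step thus approximately validates $q$, and a long step cuts it off with a margin. We count the cuts with the trees of James [7].

An *$r$-tree of depth $h$* is a family of dual vectors indexed by a complete binary tree of depth $h$. Each internal node must be the midpoint of its children, and siblings must be at dual distance at least $r$. Let $T$ be the largest depth of a $\frac18$-tree in $B_*$.

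**Proposition 2.** *If $\|\cdot\|$ has a prox-function of range $D$, then $T<2^{2048D+1}$. If $\|\cdot\|_*$ has one of range $D_*$, then $T\le512D_*$.*

The first bound is a quantitative form of the self-duality of super-reflexivity [7], proved with martingales in the manner of [14]. The choice of $q$ in Algorithm 1 adapts Littlestone's standard optimal algorithm [9].

**Algorithm 1** Rebuilding a certificate

**Input:** $u$, $z$, $M$ and an integer $J\ge2$.

1. Compute $x_0=\operatorname{prox}_g(u,z,M)$ and $t=\|x_0-u\|$. If $t=0$, return $(x_0,0)$.
2. Set $\rho_l=8^{-l}Mt$ and $V=\{p:\|p\|_*\le Mt,\ \langle p,u-x_0\rangle=Mt^2\}$.
3. For $l=0,\dots,J-1$:
   - (a) Let $q$ be the root of a deepest $\rho_{l+1}$-tree in $V$.
   - (b) Compute $x'=\operatorname{prox}_g(x_l,z-q,M)$ and $s=\|x'-x_l\|$.
   - (c) If $Ms>\rho_{l+1}$, intersect $V$ with $\{p:\langle q-p,x'-x_l\rangle\ge Ms^2\}$ and go to (a).
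   - (d) Otherwise, set $x_{l+1}=x'$, $q_{l+1}=q$ and $V=q+\rho_{l+1}B_*$.

**Return:** $(\bar x,\bar p)=(x_J,q_J)$.

**Proposition 3.** *Algorithm 1 makes at most $1+J(T+1)$ calls. If $z=\nabla f(u)$ and $M=2L$, then for all $w$,*

$$F(w)\ge F(\bar x)+\langle\bar p,w-u\rangle+\frac{\|\bar p\|_*^2}{8L}-\eta L\|w-u\|^2,\qquad\eta=25\cdot64^{-J}.\tag{7}$$

Inequality (7) is a relative-error condition in the spirit of [12]. It suffices for the usual coupling of gradient and mirror steps [1, 13].

**Theorem 4.** *Suppose that the norm has a prox-function of range $D$. For every $K\ge1$, a deterministic certificate-free method has error at most $32DLR^2/K^2$ on $\mathcal P(L,R)$. It uses $K$ gradients and at most*

$$K\big[1+(T+1)(2+\lceil\log_{64}K\rceil)\big]$$

*calls to (2).*

The theorem counts oracle calls, not the arithmetic in step (a). Applying (5) to the dual norm gives $T\le512\log N_*$ when $B$ has $N_*$ facets. Certificates are therefore cheap to rebuild for balls with few facets, such as the $\ell_\infty$ ball. By Theorem 2, they are expensive for balls with few vertices, such as the $\ell_1$ ball.

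**Remark 1.** Let $z=\nabla f(u)$, $M=2L$ and $\varepsilon\le1/4$. An $\varepsilon$-accurate point, paired with a certificate of the exact step, satisfies (7) with $\eta=0$. So in the setting of Theorem 3, certificates restore the rate $O(LR^2\log n/k^2)$.

**Corollary 1.** *Let $C(D)$ be the infimum of the constants $C$ with the following property. For every finite-dimensional norm with a prox-function of range $D$, and every $k\ge2$, some certificate-free method with $k$ calls has expected error at most $CLR^2\log^2k/k^2$ on $\mathcal P(L,R)$. Then $C(D)=e^{\Theta(D)}$ as $D\to\infty$.*

With certificates, the corresponding constant is $O(D)$.

## 5 Appendix

Replacing $f$ and $g$ by $Lc^2f(\cdot/c)$ and $Lc^2g(\cdot/c)$ maps $\mathcal P(1,R_0)$ onto $\mathcal P(L,cR_0)$. The oracles of the two problems simulate each other. It therefore suffices to prove each lower bound for $L=1$ and one convenient radius.

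We will also use the following formula. If $g=\langle a,\cdot\rangle$, then

$$u-\frac\rho Mv\ \text{ solves (2)}\quad\text{whenever}\quad v\in B,\quad\rho=\langle z+a,v\rangle=\|z+a\|_*.\tag{8}$$

### 5.1 Proof of Proposition 1

Set $x_0=0$, $\gamma_j=2/(j+2)$ and $M_j=50L/(j+1)$. Iterate

$$s_j=\operatorname{prox}_g(0,\nabla f(x_j),M_j),\qquad x_{j+1}=(1-\gamma_j)x_j+\gamma_js_j.$$

Let $\Delta_j=F(x_j)-F^\star$. Smoothness, convexity and comparison of $s_j$ with $x^\star$ in (2) give

$$\Delta_{j+1}\le(1-\gamma_j)\Delta_j+\frac{\gamma_jM_j}2(R^2-\|s_j\|^2)+\frac{L\gamma_j^2}2\|s_j-x_j\|^2,$$

where the first term is absent for $j=0$. Multiply by $(j+1)(j+2)/2$ and sum:

$$\frac{k(k+1)}2\Delta_k\le25LkR^2-25L\sum_{j<k}\|s_j\|^2+L\sum_{j<k}\|s_j-x_j\|^2.$$

For $j\ge1$ we have $\|x_j\|\le\frac2j\sum_{i<j}\|s_i\|$. Hardy's inequality gives $\sum_{j<k}\|x_j\|^2\le16\sum_{j<k}\|s_j\|^2$. Hence $\sum_{j<k}\|s_j-x_j\|^2\le25\sum_{j<k}\|s_j\|^2$, and the claim follows. ∎

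### 5.2 Proof of Theorem 1

Take $f=\frac12|\cdot|^2$ and $g=\langle a,\cdot\rangle$. Then $x^\star=-a$, and the error of $x$ is $\frac12|x+a|^2$.

Let $V_0$ consist of the elements of $B_*$ supported on the first $2k$ coordinates, or on the leading $2k\times2k$ block. Every $a\in V_0$ satisfies $\|a\|\le R:=2k$. The atoms are the signed coordinate vectors, or the unit rank-one matrices.

Suppose that all $a\in V_j$ are consistent with the first $j$ answers. Given the next query $(u,z,M)$, choose an atom $v$ attaining

$$\rho=\max_v\ \max_{a\in V_j}\langle z+a,v\rangle=\max_{a\in V_j}\|z+a\|_*.$$

Answer $u-(\rho/M)v$, and set $V_{j+1}=\arg\max_{a\in V_j}\langle a,v\rangle$. Every $a\in V_{j+1}$ satisfies $\langle z+a,v\rangle=\rho\ge\|z+a\|_*$, so the answer is valid by (8).

For $\ell_1$, each $V_j$ is a face of the cube $V_0$ with at least $2k-j$ free coordinates.

For the nuclear norm, we claim that

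$$V_j=c_j+\{E:\ E=P_jEP_j',\ \|E\|_{\rm op}\le1\},$$

where $P_j$ and $P_j'$ are orthogonal projections of equal rank at least $2k-j$. This holds for $j=0$. For the inductive step, write $v=\xi\zeta^T$. If $P_j\xi=0$ or $P_j'\zeta=0$, then $V_{j+1}=V_j$. Otherwise, normalize these two vectors to $\hat\xi$ and $\hat\zeta$. The maximizers are the contractions $E$ with $\hat\xi^TE\hat\zeta=1$. These are exactly the matrices $\hat\xi\hat\zeta^T+E'$, where $E'$ is a contraction between the remaining orthogonal complements. Both ranks drop by one, which proves the claim.

In either case, $V_k$ contains two points $c\pm E$ with $|E|^2\ge k$. They produce the same output $\hat x$. The average of their errors is

$$\tfrac12|\hat x+c|^2+\tfrac12|E|^2\ge\frac k2=\frac{R^2}{8k}.\qquad∎$$

### 5.3 Proof of Lemma 1

Apply Gram–Schmidt to the $q_i$ in order. Conditionally on the previous measurements, the component of $a$ orthogonal to the previous directions is standard Gaussian. Each step therefore adds to $|Pa|^2$ either zero or the square of a conditionally standard normal variable. Thus $\mathbb E e^{|Pa|^2/4}\le2^{r/2}$, and Markov's inequality concludes the proof. ∎

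### 5.4 Proof of Theorem 2

**The instance.** By John's theorem, there is a linear surjection $Q:\mathbb R^n\to\mathbb R^m$ with

$$m^{-1/2}B_2^m\subseteq Q(B)\subseteq B_2^m,$$

where $B_2^m$ is the Euclidean unit ball. For $\ell_1$, take the projection onto the first $m$ coordinates.

Let $\mathcal A_0=\mathcal A\cap\ker Q$, $N'=|\mathcal A\setminus\mathcal A_0|$ and $\ell=\log(eN'/k)$. We have $2m\le N'\le N$, with $N'=2m$ for $\ell_1$. In both cases of the theorem, $\ell\ge1$ and $m\ge100k\ell$.

Draw $a\sim\mathcal N(0,I_m)$ and set

$$f(x)=\tfrac12|Qx|^2,\qquad g(x)=\langle a,Qx\rangle.$$

Then $L=1$, and the error of $x$ is $\frac12|Qx+a|^2$. By Chebyshev's inequality,

$$m/2\le|a|^2\le3m/2\tag{9}$$

with probability at least $1-8/m\ge0.92$. Under (9), some minimizer has norm at most $\sqrt m\,|a|\le R:=2m$.

Fix an ordering of the atoms. The oracle selects the first atom $v$ that maximizes $\langle z+Q^Ta,v\rangle$, and answers by (8).

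**Restricted runs.** Fix the method's random seed. For each $k$-element set $I\subseteq\mathcal A\setminus\mathcal A_0$, consider the run in which the oracle maximizes only over $I\cup\mathcal A_0$. Call its output $\hat x_I$.

The true run selects at most $k$ atoms. If $I\cup\mathcal A_0$ contains them all, induction over the calls shows that the two runs coincide. Hence $\hat x=\hat x_I$ for some $I$.

For fixed $I$, the restricted run depends on $a$ only through the $k$ numbers $\langle a,Qv\rangle$, $v\in I$, and at most $k$ adaptively chosen values of $g$. Add a final measurement in the direction $Q\hat x_I$. Let $P_I$ project onto the span of these at most $2k+1$ directions. Since $Q\hat x_I$ lies in that span,

$$|Q\hat x_I+a|^2\ge|a|^2-|P_Ia|^2.$$

By Lemma 1 and a union bound,

$$\mathbb P\big(\exists I:\ |P_Ia|^2\ge m/4\big)\le e^{k\ell}\,2^{k+1/2}e^{-m/16}\le e^{-4}.$$

So with probability at least $0.9$, (9) holds and the true error is at least $m/8=R^2/(32m)$.

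This holds for every seed. By Fubini's theorem, some fixed $a$ satisfying (9) gives (6). ∎

### 5.5 Proof of Theorem 3

**The instance.** Let $m=2000k$, and write points as $(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$. Let $\bar y$ be the mean of $y_1,\dots,y_m$. Draw independent vectors $b_1,\dots,b_m\sim\mathcal N(0,mI_m)$, and put

$$a=\frac1m\sum_jb_j\sim\mathcal N(0,I_m),\qquad\beta=10m^{3/2},\qquad\Lambda=\frac{8m\beta}\varepsilon.$$

Define

$$f(x,y)=\tfrac12|x|^2,\qquad g(x,y)=\max_{j\le m}\big\{\langle b_j,x\rangle+\Lambda(y_j-\bar y)\big\}.$$

Call the draw *admissible* if (9) holds and $\|b_j\|_\infty\le\beta$ for all $j$. By Chebyshev's inequality, this has probability at least $1-8/m-0.01\ge0.98$.

Define a linear map $Y$ by $(Y\xi)_j=-\langle b_j-a,\xi\rangle/\Lambda$ for $j\le m$, and $(Y\xi)_j=0$ otherwise. The entries of $Y\xi$ sum to zero, so

$$g(x+\xi,\,y+Y\xi)=g(x,y)+\langle a,\xi\rangle.\tag{10}$$

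For admissible draws, $\|Y\xi\|_1\le(\varepsilon/4)\|\xi\|_1$.

Averaging the pieces gives $g(x,y)\ge\langle a,x\rangle$, with equality at $y=Yx$. Therefore $(-a,-Ya)$ is a minimizer, and the error of $(x,y)$ is at least $\frac12|x+a|^2$. For admissible draws, this minimizer has norm at most $\frac54\sqrt m\,|a|\le R:=2m$.

**The oracles.** The first-order oracle returns the value of $g$ and the gradient of the first maximal piece.

For each $i\le m$, the proximal oracle minimizes (2) over the steps that change no coordinate of $x$ except the $i$th. It leaves $y$ unrestricted and takes the minimizer of least Euclidean norm. It returns the best of these $m$ points, choosing the smallest $i$ in a tie.

We check that this oracle is $\varepsilon$-accurate for admissible draws. Let $(d,d')$ be an exact step, of length $t$. If $d=0$, there is nothing to prove. Otherwise, let

$$\hat d=\|d\|_1\operatorname{sign}(d_i)e_i\quad\text{with probability }|d_i|/\|d\|_1,$$

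and put $\xi=\hat d-d$. Then $\mathbb E\xi=0$ and $\|\xi\|_1\le2t$.

Replace the step by $(\hat d,d'+Y\xi)$. By (10), neither $g$ nor the linear term changes in expectation. The new step has length at most $(1+\varepsilon/2)t$. The expected objective thus increases by at most

$$\tfrac M2t^2\big((1+\varepsilon/2)^2-1\big)\le\varepsilon Mt^2.$$

Some realization is $\varepsilon$-accurate, and the oracle's answer is at least as good.

**Restricted runs.** Fix the seed and two $k$-element sets $I,I'\subseteq\{1,\dots,m\}$. Restrict the proximal oracle to $i\in I$, and the first-order oracle to pieces $j\in I'$. As before, the true run coincides with one of these restricted runs.

Write $a=a'+a''$, where $a'=\frac1m\sum_{j\in I'}b_j$. Condition on the $b_j$ with $j\in I'$, and on the deviations of the other $b_j$ from their own average. The vector $a''\sim\mathcal N(0,(1-k/m)I_m)$ is independent of these data. Given them, the single number $\langle a'',q\rangle$ determines every $\langle b_j,q\rangle$.

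The restricted run needs these products only for $q=e_i$ with $i\in I$, and for the $x$-part of each query point. Add the $x$-part of the output as a final direction. Let $P$ project onto the span of these at most $2k+1$ directions. Lemma 1 gives

$$\mathbb P(|Pa''|^2\ge m/16)\le2^{k+1/2}e^{-m/64}.$$

Since $a'\sim\mathcal N(0,(k/m)I_m)$, the same lemma with $P=I_m$ gives

$$\mathbb P(|a'|^2\ge m/16)\le2^{m/2}e^{-m^2/(64k)}.$$

Both bounds are below $e^{-30k}$. There are at most $(2000e)^{2k}\le e^{18k}$ pairs $(I,I')$. With probability at least $1-2e^{-12}$, we therefore have $|Pa|\le\sqrt m/2$ for all pairs.

On this event, an admissible draw has error at least $\frac12(|a|^2-m/4)\ge m/8=R^2/(32m)$. Fubini's theorem again supplies a fixed admissible instance. ∎

### 5.6 Proof of Lemma 2

Let $p'$ be a certificate of the call. By (3),

$$q+p'\in z+\partial g(x'),\qquad\|p'\|_*=Ms,\qquad\langle p',x-x'\rangle=Ms^2.$$

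The first two relations prove the first claim. For $p\in z+\partial g(x)$, monotonicity of $\partial g$ gives $\langle q+p'-p,x'-x\rangle\ge0$, which is the second claim. ∎

### 5.7 Proof of Proposition 2

Consider a $\frac18$-tree of depth $h\ge1$ in $B_*$. By (4), the average of a dual prox-function increases by at least $1/512$ from each level to the next. Hence $h\le512D_*$.

For the other bound, follow a uniformly random branch $a_0,\dots,a_h$. Write $a_j-a_{j-1}=\sigma_jd_j$, where the $\sigma_j$ are independent signs, $d_j$ depends only on earlier signs, and $\|d_j\|_*\ge1/16$. Choose $v_j\in B$, also depending only on earlier signs, with $\langle d_j,v_j\rangle\ge1/16$. Orthogonality of martingale differences gives

$$\mathbb E\langle a_r,\sigma_jv_j\rangle\ge\tfrac1{16}\quad(j\le r),\qquad\mathbb E\langle a_r,\sigma_jv_j\rangle=0\quad(j>r).$$

Let $H=\lfloor\log_2h\rfloor$. For each dyadic interval $I\subseteq\{1,\dots,2^H\}$, put

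$$S_I=\frac1{|I|}\sum_{j\in I}\sigma_jv_j\in B.$$

If $I'$ and $I''$ are the left and right halves of $I$, then $S_I=(S_{I'}+S_{I''})/2$. Testing against $a_{\max I'}\in B_*$ shows that $\mathbb E\|S_{I'}-S_{I''}\|\ge1/16$.

By (4) and Jensen's inequality, the average of $\mathbb E\psi(S_I)$ increases by at least $1/2048$ at each of the $H$ subdivisions. Thus $H\le2048D$, and $h<2^{2048D+1}$. ∎

### 5.8 Proofs of Proposition 3 and Remark 1

**Number of calls.** Assume $t>0$. Throughout phase $l$, the set $V$ is convex, lies in a dual ball of radius $\rho_l$, and meets $z+\partial g(x_l)$. This holds initially by (3), and Lemma 2 preserves it in steps (c) and (d). In particular, every $\rho_{l+1}$-tree in $V$ has depth at most $T$.

After a cut, every remaining point is at distance at least $Ms>\rho_{l+1}$ from $q$. Suppose that the new set contained a tree as deep as the one rooted at $q$. Joining the two trees at the midpoint of their roots would give a deeper tree in the old set, a contradiction.

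Each cut therefore lowers the maximal depth, while $V$ stays nonempty. A phase makes at most $T+1$ calls.

**Inequality (7).** Summing geometric series gives $\|\bar x-x_0\|\le t/7$ and $\|\bar p-q_1\|_*\le Mt/7$. Since $q_1$ belongs to the initial set $V$,

$$\|\bar x-u\|\le\tfrac87t,\qquad\|\bar p\|_*\le\tfrac87Mt,\qquad\langle\bar p,u-\bar x\rangle\ge\big(1-\tfrac17-\tfrac8{49}\big)Mt^2=\tfrac{34}{49}Mt^2.$$

Let $\theta=8^{-J}\le1/64$. There is $\xi\in z+\partial g(\bar x)$ with $\|\xi-\bar p\|_*\le\theta Mt$. All these relations also hold when $t=0$.

Now take $z=\nabla f(u)$ and $M=2L$. Convexity and smoothness give

$$\begin{aligned}F(w)&\ge f(u)+\langle z,w-u\rangle+g(\bar x)+\langle\xi-z,w-\bar x\rangle\\
&\ge F(\bar x)-\tfrac L2\|\bar x-u\|^2+\langle\xi,w-\bar x\rangle\\
&\ge F(\bar x)+\langle\bar p,w-u\rangle+\tfrac{36}{49}Lt^2-2\theta Lt\big(\|w-u\|+\tfrac87t\big).\end{aligned}$$

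We have $\|\bar p\|_*^2/(8L)\le\frac{32}{49}Lt^2$ and $\frac{16}7\theta\le\frac1{28}$. Moreover,

$$2\theta t\|w-u\|\le\tfrac1{25}t^2+25\theta^2\|w-u\|^2.$$

Since $\frac1{28}+\frac1{25}<\frac4{49}$, inequality (7) follows.

**Remark 1.** Let $x$ be the exact point, $p$ its certificate, and $\hat x$ an $\varepsilon$-accurate point. By (3), convexity and smoothness,

$$\begin{aligned}F(w)&\ge f(u)+\langle z,x-u\rangle+g(x)+Mt^2+\langle p,w-u\rangle\\
&\ge F(\hat x)+\langle p,w-u\rangle+(\tfrac12-\varepsilon)Mt^2.\end{aligned}$$

For $M=2L$ and $\varepsilon\le1/4$, the last term is at least $\|p\|_*^2/(8L)$. ∎

### 5.9 Proof of Theorem 4

Take $J=2+\lceil\log_{64}K\rceil$, so that $\eta\le1/(2K)$. Define $\Psi(w)=R^2\psi(w/R)$ on $RB$, and set

$$\alpha_j=\frac{j+1}{8L},\qquad A_j=\frac{j(j+1)}{16L}.$$

Then $A_{j+1}=A_j+\alpha_j$ and $\alpha_j^2\le A_{j+1}/(4L)$. Starting from $x^0=0$, compute

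$$w^j=\arg\min_{w\in RB}\Big\{\Psi(w)+\sum_{i<j}\alpha_i\langle p^i,w\rangle\Big\},\qquad u^j=\frac{A_jx^j+\alpha_jw^j}{A_{j+1}}.$$

Let $(x^{j+1},p^j)$ be the output of Algorithm 1 on $(u^j,\nabla f(u^j),2L,J)$.

Apply (7) at $w=(A_jx^j+\alpha_jx^\star)/A_{j+1}$, using convexity of $F$ and $\|x^\star-w^j\|\le2R$. With $\Delta_j=F(x^j)-F^\star$ and the convention $A_0\Delta_0=0$, we obtain

$$A_{j+1}\Delta_{j+1}\le A_j\Delta_j+\alpha_j\langle p^j,w^j-x^\star\rangle-\tfrac12\alpha_j^2\|p^j\|_*^2+\eta R^2.\tag{11}$$

The conjugate $\Psi^*$ has a 1-Lipschitz gradient, and $w^j=\nabla\Psi^*(-\sum_{i<j}\alpha_ip^i)$. Telescope its smoothness inequality, using $\Psi^*(0)\le0$ and $\Psi^*(y)\ge\langle y,x^\star\rangle-DR^2$. This gives

$$\sum_{j<K}\alpha_j\langle p^j,w^j-x^\star\rangle\le DR^2+\tfrac12\sum_{j<K}\alpha_j^2\|p^j\|_*^2.$$

Summing (11) now yields $A_K\Delta_K\le(D+\frac12)R^2\le2DR^2$. Proposition 3 bounds the number of calls. ∎

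### 5.10 Proof of Corollary 1

For the upper bound, let $b=1+(T+1)(2+\lceil\log_{64}k\rceil)$. If $k\ge b$, Theorem 4 with $K=\lfloor k/b\rfloor$ gives error at most $128Db^2LR^2/k^2$. If $k<b$, Proposition 1 gives error at most $50bLR^2/k^2$. By Proposition 2, $b\le e^{O(D)}\log k$. Hence $C(D)\le e^{O(D)}$.

For the lower bound, take the $\ell_1$-norm in dimension $n=\lfloor e^D/2\rfloor$. By (5), it has a prox-function of range $D$. For $k=\lfloor n/1000\rfloor$, Theorem 2 gives expected error at least $LR^2/(64000k)$. For large $D$, it follows that

$$C(D)\ge\frac{k}{64000\log^2k}=\Omega(e^D/D^2).\qquad∎$$
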